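# Absorbing random-walk centrality in equilibrium: A constant-factor approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Absorbing random-walk centrality scores a set of nodes by the expected time that a random walk needs to reach it. Finding the best $k$ nodes is NP-hard, and the known constant-factor guarantees concern only the gain over a baseline. We ask whether the centrality itself can be approximated when the walk starts from its stationary distribution. We assume no symmetry, since both directed edges and restarts can make the walk non-reversible.

We answer the question positively for every finite irreducible Markov chain. Our algorithm starts from all candidate nodes and alternates between deleting the least useful node and making improving swaps. One polynomial-time run gives, for every $k$, exactly $k$ nodes whose centrality is within an absolute constant of the optimum. In contrast, greedy insertion, greedy deletion and local search each have unbounded ratio, even on undirected graphs.

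## I. Introduction

Many tasks in network analysis call for a few nodes that are easy to reach from the rest of a graph. Mavroforakis, Mathioudakis and Gionis [1] measure this by *absorbing random-walk centrality*: the expected number of steps $\mathrm{ac}(C)$ until a random walk, possibly with restarts, enters the set $C$.

They prove that minimizing $\mathrm{ac}$ over sets of size $k$ is NP-hard. They also note that their greedy algorithm does not approximate the minimum, and instead analyze the *gain* over the best single node. This says little when diversity matters most. On a graph with $k$ weakly linked communities, a set that misses one community can have nearly optimal gain and an absorption time arbitrarily larger than the optimum.

We study the absorption time itself, for walks that start in equilibrium. The problem resembles metric $k$-median, but a walk may reach a set much faster than it reaches any one member, and hitting times are asymmetric. Moreover, the walk of [1] is generally not reversible, so electrical-network methods do not apply.

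Our main result is that stationarity alone is enough. A simple deterministic algorithm, DeleteAndSwap, achieves a constant ratio on every irreducible chain, for every candidate set and all budgets at once. To our knowledge, no constant ratio has been published even for undirected graphs. The constant we prove, $10^7$, is large and has not been optimized. Some constant loss is unavoidable unless P = NP.

We also show why the algorithm combines two operations. Every method that outputs prefixes of one ranking has ratio $\Omega(n^{1/3})$ on trees, and swaps alone can stop a factor arbitrarily close to $k^2$ from the optimum.

Section II reviews earlier work and Section III states the problem. Sections IV and V develop the inequalities that Section VI uses to analyze the algorithm. Section VII concludes, and the Appendix proves the lower bounds.

## II. Related work

The closest work after [1] is by Xia et al. [2], who study the stationary start on undirected graphs. They obtain the factor $1-\frac{k}{k-1}\frac1e$ for the gain. Related hitting-time objectives are treated through submodularity in [3], [4]. Our guarantee differs from these in that it bounds the ratio of absorption times.

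General results on supermodular minimization either (*i*) enlarge the budget by a factor logarithmic in the ratio of initial to optimal cost [5], or (*ii*) depend on the steepness of the function [6]. For sums of effective resistances in undirected graphs, Yalamanchili and Bhaskara [7] obtain multiplicative guarantees with an enlarged budget.

Several ideas in our analysis come from metric $k$-median. There, local search has constant ratio [8], greedy deletion has logarithmic ratio [9], and one ranking serves all budgets [10]. We take from [8] the pairing of optimal and current nodes, and from [9] the charging of a deletion to the surplus nodes. Our partners and our thinning step are modeled on the well-separated pairs of Fichtenberger et al. [11]. Those arguments assign each client to its nearest center, and we replace them by estimates on the trajectory of the walk. Indeed, all three $k$-median guarantees fail for our problem (Section VI-B).

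Finally, combining backward elimination with corrective moves is an established heuristic in feature selection [12]. Our contribution is the analysis.

## III. Problem definition

Let $\mathbf P$ be an irreducible transition matrix with rational entries on a set $V$ of $n$ nodes, and let $\pi$ be its stationary distribution. For nonempty $C\subseteq V$, let $H(u,C)$ be the expected number of steps from $u$ to $C$, which is zero if $u\in C$. Define
$$\mathrm{ac}(C)=\sum_{u\in V}\pi(u)H(u,C).$$

**Problem 1.** *Given $\mathbf P$, candidates $D\subseteq V$ and an integer $1\le k\le|D|$, find a set $C\subseteq D$ of $k$ nodes that minimizes $\mathrm{ac}(C)$.*

We denote the minimum by $\mathrm{opt}_k$. Problem 1 contains the problem of [1] whenever the starting distribution is stationary, for any restart probability and on directed or weighted graphs. Examples are the degree-proportional start on an undirected graph and the uniform start on a regular one. Problem 1 also covers a surfer who restarts at an arbitrary set of query nodes and is observed from a random moment on. In that case $\pi$ is the personalized PageRank vector.

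For a different starting distribution $\mathbf s>0$, the expected absorption time lies between $\min_u\frac{\mathbf s(u)}{\pi(u)}\mathrm{ac}(C)$ and $\max_u\frac{\mathbf s(u)}{\pi(u)}\mathrm{ac}(C)$. Our guarantee therefore carries over, multiplied by the ratio of these two coefficients. We make no claim for starts far from equilibrium.

## IV. Absorbing random walks in equilibrium

We let the walk take its steps at the ticks of a rate-one Poisson clock. This changes neither expected hitting times nor hitting probabilities; see [13] for background. We write $B+v$ and $B-v$ for adding and removing a node. Let $h_B(u,v)$ be the probability that $v$ is the first node of $B$ visited by a walk from $u$, where the start counts as a visit.

On each trajectory, the hitting time of $C$ is the minimum of the hitting times of its members. Hence $\mathrm{ac}$ is nonincreasing and supermodular, as shown in [1].

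A star marks quantities of the reversed chain $\mathbf P^*(u,v)=\pi(v)\mathbf P(v,u)/\pi(u)$, whose stationary trajectories are those of $\mathbf P$ read backwards. Since
$$\mathrm{ac}(C)=\int_0^\infty\Pr[\text{the stationary walk avoids }C\text{ during }[0,t]]\,dt,$$
we have $\mathrm{ac}^*=\mathrm{ac}$.

### A. Spells

Follow one infinite trajectory, without absorption. The *$B$-label* at time $t$ is the node of $B$ visited most recently. For $|B|\ge2$ and $v\in B$, a *$B$-spell of $v$* is a maximal time interval with $B$-label $v$. It begins at a visit to $v$ and ends at the next visit to $B-v$.

Let $\kappa_B(v)>0$ be the long-run number of these spells per unit time, and let $\nu_B(v)$ be the fraction of time they occupy. All long-run averages below exist almost surely, by the strong Markov property and the law of large numbers. We have
$$\nu_B(v)=\kappa_B(v)\,H(v,B-v).\tag{1}$$

An *excursion* from $v$ is a maximal interval spent away from $v$. The spells of $v$ correspond one-to-one to the excursions from $v$ that meet $B-v$. This description does not depend on the direction of time, so $\kappa_B^*=\kappa_B$.

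The quantity $\nu_B^*(v)$ is the fraction of time at which the *next* node of $B$ to be visited is $v$. It thus equals the probability that the stationary walk first enters $B$ at $v$. For $T\subsetneq B$, the strong Markov property gives
$$\mathrm{ac}(B\setminus T)-\mathrm{ac}(B)=\sum_{v\in T}\nu_B^*(v)\,H(v,B\setminus T).\tag{2}$$
By (1), the cost of deleting one node is
$$\mathrm{loss}_B(v):=\mathrm{ac}(B-v)-\mathrm{ac}(B)=\frac{\nu_B(v)\,\nu_B^*(v)}{\kappa_B(v)}.\tag{3}$$

Finally, let $B\subseteq U$. An excursion from $v$ that first meets $U-v$ at $u$ meets $B-v$ with probability $1-h_B(u,v)$. Therefore
$$\frac{\kappa_B(v)}{\kappa_U(v)}=1-\sum_{u\in U\setminus B}h_{U-v}(v,u)\,h_B(u,v).\tag{4}$$

### B. Comparing two absorbing sets

The following lemma underlies Propositions 1–3. It cuts a spell into pieces, each of which avoids one of two given sets.

**Lemma 1 (Splitting).** *Let $S,O$ be nonempty, $U=S\cup O$ and $A\subseteq S\setminus O$. For each $s\in A$, let $S\subseteq B_s\subseteq U$ with $|B_s|\ge2$. Suppose that a walk from $s$ first meets $U-s$ outside $B_s$ with probability at most $p$. Then*
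$$\sum_{s\in A}\frac{\nu_{B_s}(s)^2}{\kappa_U(s)}\le2\left(\sqrt{\mathrm{ac}(O)}+\sqrt{p\,\mathrm{ac}(S)}\right)^2.$$

*Proof.* Define the *weight* of a family of disjoint time intervals as the sum of their squared lengths per unit time. We use two facts.

First, if the walk avoids $C$ during all the intervals, their weight is at most $2\,\mathrm{ac}(C)$. Indeed, the wait until the next visit to $C$ has time average $\mathrm{ac}(C)$, and its integral over such an interval of length $g$ is at least $g^2/2$.

Second, by Cauchy–Schwarz, a family with rate $r$ and weight $w$ occupies at most a fraction $\sqrt{rw}$ of the time.

The times with $B_s$-label $s$ split into intervals of two kinds:

1. The $U$-spells of $s$. They have rate $\kappa_U(s)$ and avoid $U-s\supseteq O$.
2. The intervals that begin when a $U$-spell of $s$ ends at a node outside $B_s$, and last until the next visit to $B_s$. They have rate at most $p\,\kappa_U(s)$ and avoid $B_s\supseteq S$.

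Let $w_s$ and $w_s'$ be the weights of these families. The second fact gives
$$\frac{\nu_{B_s}(s)}{\sqrt{\kappa_U(s)}}\le\sqrt{w_s}+\sqrt{p\,w_s'}.$$
All these intervals have $S$-label $s$, so the intervals of different nodes $s$ are disjoint. By the first fact, $\sum_sw_s\le2\,\mathrm{ac}(O)$ and $\sum_sw_s'\le2\,\mathrm{ac}(S)$. The triangle inequality in $\ell_2$ finishes the proof. ∎

If the hypothesis holds for both $\mathbf P$ and $\mathbf P^*$, then (3) and Cauchy–Schwarz give
$$\sum_{s\in A}\frac{\kappa_{B_s}(s)}{\kappa_U(s)}\,\mathrm{loss}_{B_s}(s)\le2\left(\sqrt{\mathrm{ac}(O)}+\sqrt{p\,\mathrm{ac}(S)}\right)^2.\tag{5}$$

## V. Problem characterization

We prove three inequalities that compare a current solution $S$ with another solution $O$. Throughout, both sets are nonempty, $U=S\cup O$, and
$$\Gamma=\left(\sqrt{\mathrm{ac}(S)}+\sqrt{\mathrm{ac}(O)}\right)^2.$$

The first inequality says that a set with surplus nodes contains a cheap one.

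**Proposition 1 (Deletion).** *If $|S|>|O|$, then some $s\in S$ has $\mathrm{loss}_S(s)\le 2\Gamma/(|S|-|O|)$.*

*Proof.* Apply (5) with $A=S\setminus O$, $B_s=S$ and $p=1$. The right side is $2\Gamma$. The coefficients on the left are positive, and by (4) their sum is at least
$$\sum_{s\in S\setminus O}\Big(1-\sum_{o\in O\setminus S}h_S(o,s)\Big)\ge|S\setminus O|-|O\setminus S|=|S|-|O|.\qquad∎$$

Next we identify the nodes of $O$ for which $S$ contains a close substitute.

**Definition 1 (Partners).** *A node $s\in S$ is a partner of $o\in O$ if $h_O(s,o)\ge\frac89$ and $h_O^*(s,o)\ge\frac89$. Let $Y$ be the set of nodes of $O$ without a partner.*

A node is a partner of at most one $o$, and each node of $S\cap O$ is its own partner. Thus $Y\subseteq O\setminus S$, and the partners of nodes in $O\setminus S$ lie in $S\setminus O$.

Call $S\subseteq D$ *stable* if
$$\mathrm{ac}(S-s+v)\ge\Big(1-\frac1{200n}\Big)\mathrm{ac}(S)\quad\text{for all }s\in S,\ v\in D\setminus S.$$
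A stable set is good unless $Y$ is large compared with the surplus.

**Proposition 2 (Exchange).** *If $S$ is stable, $O\subseteq D$ and $|S|>|O|$, then*
$$\frac{199}{200}\mathrm{ac}(S)\le\mathrm{ac}(O)+\frac14\left(\sqrt{\mathrm{ac}(S)}+3\sqrt{\mathrm{ac}(O)}\right)^2+\frac{2|Y|\,\Gamma}{|S|-|O|}.$$

*Proof.* For each $o\in O\setminus S$ choose a node $s_o\in S$: a partner if $o\notin Y$, and the node from Proposition 1 if $o\in Y$. Stability gives
$$\mathrm{ac}(S)-\mathrm{ac}(S+o)\le\mathrm{loss}_{S+o}(s_o)+\frac{\mathrm{ac}(S)}{200n}.$$
By supermodularity, the left sides sum to at least $\mathrm{ac}(S)-\mathrm{ac}(U)\ge\mathrm{ac}(S)-\mathrm{ac}(O)$. Hence
$$\frac{199}{200}\mathrm{ac}(S)\le\mathrm{ac}(O)+\sum_{o\in O\setminus S}\mathrm{loss}_{S+o}(s_o).$$

For $o\in Y$, supermodularity gives $\mathrm{loss}_{S+o}(s_o)\le\mathrm{loss}_S(s_o)\le2\Gamma/(|S|-|O|)$.

For the other nodes $o$, the partners $s_o$ are distinct members of $S\setminus O$. Let $A$ be the set of these partners, and put $B_{s_o}=S+o$. A walk from $s_o$ that first meets $U-s_o$ outside $S+o$ enters $O$ at a node other than $o$. This has probability at most $1/9$ in both chains. Thus (5) applies with $p=1/9$, and by (4) its coefficients are at least $8/9$. These losses therefore sum to at most
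$$\frac98\cdot2\left(\sqrt{\mathrm{ac}(O)}+\tfrac13\sqrt{\mathrm{ac}(S)}\right)^2,$$
which is the middle term in the statement. ∎

When $Y$ is large, many nodes can be removed from $O$ at once.

**Proposition 3 (Thinning).** *There is a nonempty $O'\subseteq O$ with*
$$|O'|\le|O|-|Y|/2\quad\text{and}\quad\mathrm{ac}(O')\le\mathrm{ac}(O)+68\,\Gamma.$$

*Proof.* Assume $Y\ne\emptyset$, which forces $|O|\ge2$. Write $\kappa,\nu,\nu^*$ for $\kappa_O,\nu_O,\nu_O^*$.

Fix $o\in Y$. Then $S=S_1\cup S_2$, where $h_O(s,o)<8/9$ on $S_1$ and $h_O^*(s,o)<8/9$ on $S_2$. Equation (4) gives $\kappa_{O\cup S_1}(o)\le9\kappa(o)$. So the excursions from $o$ that meet $S_1$ but not $O-o$ have rate at most $8\kappa(o)$. The reversed chain gives the same bound for $S_2$. Hence $\kappa_U(o)\le17\kappa(o)$.

Apply Lemma 1 to both chains, with the roles of $S$ and $O$ exchanged, $A=Y$, $B_o=O$ and $p=1$. We obtain
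$$\sum_{o\in Y}\frac{\nu(o)^2}{\kappa(o)}\le34\,\Gamma,\qquad\sum_{o\in Y}\frac{\nu^*(o)^2}{\kappa(o)}\le34\,\Gamma.\tag{6}$$

For $o\ne o'$, let $J(o,o')=\kappa(o)h_{O-o}(o,o')$, and put $J(o,o)=0$. This is the rate at which an $O$-spell of $o$ is followed by one of $o'$. Both the row sum and the column sum of $J$ at $o$ equal $\kappa(o)$.

Take a maximum cut of $O$ for the edge weights $J(o,o')+J(o',o)$. Each node has at most half of its total weight $2\kappa(o)$ on its own side, since otherwise moving it would enlarge the cut. In particular, both sides are nonempty. Choose a side that contains at least half of $Y$, let $T$ be its intersection with $Y$, and put $O'=O\setminus T$. Then
$$\sum_{o'\in T}\big(J(o,o')+J(o',o)\big)\le\kappa(o)\quad\text{for }o\in T.\tag{7}$$

Let $t(o)=H(o,O')$. For $o\in T$, conditioning on the first visit to $O-o$ and using (1) gives
$$\kappa(o)t(o)=\nu(o)+\sum_{o'\in T}J(o,o')t(o').$$
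Multiply by $t(o)$ and sum over $T$. Using $t(o)t(o')\le\frac12(t(o)^2+t(o')^2)$ and (7), we get
$$\sum_T\kappa t^2\le\sum_T\nu t+\frac12\sum_T\kappa t^2.$$
Cauchy–Schwarz and (6) now give $\big(\sum_T\kappa t^2\big)^{1/2}\le2\sqrt{34\Gamma}$. By (2) and (6),
$$\mathrm{ac}(O')-\mathrm{ac}(O)=\sum_T\nu^*t\le\sqrt{34\Gamma}\cdot2\sqrt{34\Gamma}=68\,\Gamma.\qquad∎$$

We close the section with a limit on approximation. It is a quantitative form of the reduction in [1], proved in the Appendix.

**Proposition 4 (Hardness).** *Unless P = NP, Problem 1 has no polynomial-time approximation scheme, even for the simple random walk on cubic graphs.*

## VI. Algorithms

### A. Deleting and swapping

Algorithm 1 passes through all budgets in decreasing order and restores stability after each deletion.

> **Algorithm 1: DeleteAndSwap**
>
> **Input:** transition matrix $\mathbf P$, candidates $D$
>
> **Output:** a set $C_m\subseteq D$ of size $m$ for each $1\le m\le|D|$
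>
> 1. Set $C\leftarrow D$ and $C_{|D|}\leftarrow D$.
> 2. For $m=|D|-1,\dots,1$:
>    - Delete from $C$ a node $s$ of minimum $\mathrm{loss}_C(s)$.
>    - While some $s\in C$ and $v\in D\setminus C$ satisfy $\mathrm{ac}(C-s+v)<(1-\frac1{200n})\,\mathrm{ac}(C)$, set $C\leftarrow C-s+v$.
>    - Set $C_m\leftarrow C$.

**Approximation guarantee.** We first bound how fast the cost can grow as the budget shrinks.

**Lemma 2 (Growth).** *Let $O$ be nonempty and $c\ge\sqrt{\mathrm{ac}(O)}$. Put $\psi_m=\max\{\sqrt{\mathrm{ac}(C_m)},c\}+3c$. For $|O|\le\ell\le m\le|D|$,*
$$\psi_\ell\le\frac{m-|O|+1}{\ell-|O|+1}\,\psi_m.$$

*Proof.* Suppose $u=m-|O|\ge1$, and let $x=\psi_m-3c\ge c$. Swaps only lower the cost, so Proposition 1 gives
$$\mathrm{ac}(C_{m-1})\le x^2+\frac{2(x+c)^2}{u}\le x^2+\frac{2x(x+3c)}{u}\le\Big(x+\frac{\psi_m}{u}\Big)^2.$$
Thus $\psi_{m-1}\le\frac{u+1}{u}\psi_m$, and these factors telescope. ∎

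Applied to an optimal set, Lemma 2 allows growth quadratic in the surplus. The point of the next proof is that once the algorithm falls behind, a substantially smaller good set must exist. Measured against that set, the surplus shrinks by only a constant factor during the remaining deletions.

**Theorem 1.** *For every irreducible chain, every candidate set $D$ and every $1\le k\le|D|$, DeleteAndSwap satisfies*
$$\mathrm{ac}(C_k)\le10^7\cdot\mathrm{opt}_k.$$

*Proof.* We may assume $k<|D|$, so that $\mathrm{opt}_k>0$. Let $O$ be an optimal set, and put $a_m=\sqrt{\mathrm{ac}(C_m)/\mathrm{opt}_k}$. Let $i\ge0$ be the least integer with $a_{k+i}\le6.6$. It exists because $a_{|D|}\le1$.

If $i\le300$, Lemma 2 with $c=\sqrt{\mathrm{opt}_k}$ gives $a_k\le301\cdot9.6<2890$, and we are done.

Suppose $i\ge301$. Put $r=i-1$, $S=C_{k+r}$ and $a=a_{k+r}$. The minimality of $i$ and one step of Lemma 2 give
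$$6.6<a\le6.6+\frac{9.6}{301}<6.632.$$
The set $S$ is stable. Dividing the inequality of Proposition 2 by $\mathrm{ac}(S)$ yields
$$0.995\le\frac1{a^2}+\frac14\Big(1+\frac3a\Big)^2+\frac{2|Y|}{r}\Big(1+\frac1a\Big)^2.$$
If $|Y|\le r/6$, the right side is less than $0.994$, because $a>6.6$. Hence $|Y|>r/6$.

Proposition 3 now provides a nonempty set $O'$ of size $k-j$, with $j>r/12$ and
$$\mathrm{ac}(O')\le(1+68\cdot7.632^2)\,\mathrm{opt}_k<63^2\,\mathrm{opt}_k.$$
Apply Lemma 2 to $O'$ with $c=63\sqrt{\mathrm{opt}_k}$. Here $\psi_{k+r}=4c$, so
$$\psi_k\le\frac{r+j+1}{j+1}\cdot4c\le52c.$$
Therefore $a_k\le49\cdot63=3087$, and $3087^2<10^7$. ∎

**Running time.** Each value $\mathrm{ac}(C)$ is obtained by solving a linear system. For $C\ne V$ it is a positive rational in $[2^{-b},2^b]$, where $b$ is polynomial in the input size. There are thus $O(nb)$ swaps per budget, each found with $O(n^2)$ evaluations, and the algorithm runs in polynomial time. Partners and the maximum cut appear only in the analysis.

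### B. Simpler heuristics

The Greedy, PPR, Degree and Distance algorithms of [1] all return prefixes of a ranking that does not depend on $k$. So does Algorithm 1 without its swaps. No such method has constant ratio.

**Proposition 5 (Rankings).** *There are arbitrarily large trees, with the simple random walk and $D=V$, on which every ordering of the nodes has a prefix $C$ with $\mathrm{ac}(C)=\Omega(n^{1/3})\cdot\mathrm{opt}_{|C|}>0$.*

Local search at the target budget also fails, so it matters how a stable set is reached.

**Proposition 6 (Swaps).** *For every $k\ge2$ and $\varepsilon>0$, there is an undirected graph, with the simple random walk and $D=V$, and a set $S$ of $k$ nodes such that no swap improves $S$ and $\mathrm{ac}(S)\ge(k^2-\varepsilon)\,\mathrm{opt}_k$.*

Both proofs are in the Appendix.

## VII. Conclusions

For a walk in equilibrium, absorbing random-walk centrality can be approximated within a constant factor with exactly $k$ nodes, whether or not the walk is reversible. Deletions and swaps achieve this together, although each fails alone. Our result is a worst-case guarantee with a large constant, and we have not evaluated the algorithm experimentally. Its true ratio remains to be determined.

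## Appendix

### A. Proposition 4

*Proof.* Minimum vertex cover on cubic graphs has no polynomial-time approximation scheme unless P = NP [14]. Components can be treated separately, so consider a connected cubic graph, with $D=V$. Its minimum cover has size $\tau\ge n/2$.

Suppose a set $C$ of $\tau$ nodes leaves $r$ edges uncovered. Adding the probabilities that the walk needs at least one step and at least two steps gives
$$\mathrm{ac}(C)\ge1-\frac\tau n+\frac{2r}{3n}.$$
A minimum cover attains $1-\tau/n$. A $(1+\varepsilon)$-approximation for $k=\tau$ therefore has $r\le\frac32\varepsilon(n-\tau)\le\frac32\varepsilon\tau$. Trying every $k$ and adding one endpoint of each uncovered edge yields a cover of size at most $(1+\frac32\varepsilon)\tau$. ∎

### B. Proposition 5

*Proof.* Take a root $z$ with $N\ge2$ children, each carrying $M=N^2$ leaves, so that $n=\Theta(N^3)$. A *branch* consists of a child and its leaves. It has stationary mass between $1/(2N)$ and $1/N$. For a child $v$, the first-step equations give
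$$H(v,\{z\})=2M+1,\qquad H(z,\{v\})=2(N-1)(M+1)+1.$$

Thus $\mathrm{ac}(\{z\})\le2(M+1)$. Every other singleton costs at least $(N-1)(M+1)$, since the walk starts outside its branch with probability at least $1/2$. An ordering that does not begin with $z$ has ratio at least $(N-1)/2$ at $k=1$.

If the ordering begins with $z$, its first $N$ nodes miss a whole branch, and so cost at least $(2M+1)/(2N)>N$. The $N$ children cost $1/2$. ∎

### C. Proposition 6

*Proof.* Take $K_{k,k}$ with sides $S$ and $O$. Attach $kM$ leaves to each node of $O$ and $M$ leaves to each node of $S$, and let $E$ be the resulting edge set. Let $\mu=1$ on $O$ and $\mu=1/k$ on $S$.

A non-absorbing leaf has hitting time one more than its parent. Eliminating these leaves from the first-step equations shows that, for $|C|=k$ and $M\to\infty$,
$$\frac{2|E|}{(2kM)^2}\,\mathrm{ac}(C)\longrightarrow q(C):=\mu^T\mathbf L_C^{-1}\mu.$$
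Here $\mathbf L_C$ is obtained from the Laplacian of $K_{k,k}$ by adding $1$ to the diagonal entry of the parent of each absorbing leaf, and then deleting the rows and columns of absorbing nodes. The vector $\mu$ is restricted accordingly.

We have $q(S)=1$ and $q(O)=1/k^2$. For $C=S-s+o$ with $o\in O$, the vector $\mathbf L_C^{-1}\mu$ has a value $x$ on $O-o$ and a value $y$ at $s$, where
$$kx=1+y,\qquad ky=\frac1k+(k-1)x.$$
Solving gives
$$q(S-s+o)=(k-1)x+\frac yk=\frac{k^2-k+2-1/k}{k^2-k+1}>1.$$

Swapping in a leaf of $o$ gives at least this value, since deleting the row and column of $o$ amounts to raising its diagonal entry to infinity. Swapping in a leaf of a node of $S$ leaves both $s$ and all of $O$ non-absorbing. Since $\mathbf L_C^{-1}$ is entrywise nonnegative, the nodes of $O$ then contribute at least $1$ and $s$ contributes a positive amount, so again $q>1$.

Up to symmetry, the number of possible swaps does not depend on $M$. For large $M$, therefore, none improves $S$, while $\mathrm{ac}(S)/\mathrm{ac}(O)\to k^2$. ∎
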